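\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\GD}{GD}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\df}{def}
\newcommand{\kk}{\Bbbk}
\newcommand{\AER}{\forall\exists\mathbb{R}}

\begin{document}
\title[The bundle-based distance at a single right angle]{Complexity of the bundle-based distance between positive semidefinite matrices at a single right angle}
\author{Claude}
\date{Autonomous unpublished manuscript}

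\begin{abstract}
The geometric distance of Liu and Ye compares two positive semidefinite matrices by combining a distance between their ranges with a fiber term. It has a closed formula when no principal angle between the ranges equals $\pi/2$. This paper determines its complexity when one angle does. We consider real or complex matrices with rational entries, of unbounded size and rank difference, with principal angles $0,\dots,0,\pi/2$ and nonzero eigenvalues in a fixed short interval. For every divergence and every finite subspace distance listed by Liu and Ye, we prove the following. \emph{(1)} Deciding whether the fiber term vanishes is $\AER$-complete. \emph{(2)} For some constant $\varepsilon>0$, approximating the distance within a factor $1+\varepsilon$ is a $\Pi_2^p$-complete gap problem. Hence no single maximum or minimum of a polynomial-time function approximates it to every constant accuracy, unless $\mathrm{NP}=\mathrm{coNP}$. \emph{(3)} Unless $\mathrm{P}=\mathrm{NP}$, the closed formula, applied in spite of the right angle, has the least worst-case additive error in the fiber term attainable in polynomial time, up to a constant factor. These results concern the distance as defined by Liu and Ye. We show that its fiber term is a max-min, which corrects their expression of it as a maximum.
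\end{abstract}
\maketitle

\section{Introduction}
Covariance matrices, kernel matrices and density matrices are all positive semidefinite (PSD), and two such matrices often have to be compared although their ranks differ. Distances between subspaces of different dimensions were constructed in \cite{YL}, and between positive definite matrices of different sizes in \cite{LSY}. For PSD matrices of equal rank, Bonnabel and Sepulchre \cite{BS} combined a distance between the ranges with a distance between the operators on those ranges.

Liu and Ye \cite{LY} unified these constructions. From a subspace distance $d$ and a divergence $\delta$ they obtain a \emph{geometric distance} $\GD_{d,\delta}=(d^2+h^2)^{1/2}$ between arbitrary PSD matrices. The \emph{fiber term} $h$ is a generalized Hausdorff distance, which accounts for the freedom in choosing principal vectors. Pairs of matrices are stratified by the number $l$ of right principal angles between their ranges. On the stratum $l=0$ there are closed formulae \cite[Corollary~4.6 and Tables~1--4]{LY}. On the other strata, only an optimization problem over a unitary group is offered. This raises a question: \emph{how far beyond the generic stratum can these formulae be extended, exactly or approximately?}

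Two lines of earlier work bear on it. The first concerns orthogonality constraints. Quadratic optimization over Grassmann and Stiefel manifolds is NP-hard \cite{LLY,LLT}. So are the unbalanced Procrustes problem, by Shu \cite{Shu}, and orthogonal trace minimization with a rank-one linear term, by Chen and Xia \cite{CX}. The last result is the closest to our question, since objectives of that shape arise from the Burg divergence at equal ranks and large $l$. These results concern the first level of the polynomial hierarchy, and \cite{Shu,CX} give no constant approximation gap. The second line concerns the Hausdorff distance between general semialgebraic sets, which is $\AER$-complete \cite{JKM,SS}. There the input may contain arbitrary polynomial constraints. Here it consists of two matrices, and the sets to be compared are group orbits.

In this paper, we show that one right angle already gives $\GD_{d,\delta}$ the full complexity of two alternating quantifiers. Let $\delta$ be any divergence of \cite[Theorem~6.5]{LY}. Let $d$ be any subspace distance of \cite[Section~7]{LY} other than the Martin distance, which is infinite at a right angle. Fix a rational $\rho>1$ close enough to $1$, and consider rational pairs with principal angles $0,\dots,0,\pi/2$ and nonzero eigenvalues in $[1,\rho]$. Over both $\mathbb{R}$ and $\mathbb{C}$, we obtain:
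\begin{enumerate}[(a)]
\item Deciding whether $h=0$ is $\AER$-complete (cf.\ Theorem~\ref{thm:exact}).
\item For some constant $\varepsilon>0$, distinguishing $\GD_{d,\delta}=d$ from $\GD_{d,\delta}\ge(1+\varepsilon)d$ is $\Pi_2^p$-complete (cf.\ Theorem~\ref{thm:gap}). Unless $\mathrm{NP}=\mathrm{coNP}$, this excludes even an approximate formula that contains one global optimization (cf.\ Corollary~\ref{cor:formula}).
\item The generic formula, evaluated at arbitrary principal vectors, gives $h$ up to an additive error that does not depend on the dimension. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm improves this error by more than a constant factor, which can be taken independent of $\rho$ (cf.\ Corollary~\ref{cor:optimal}).
\end{enumerate}

Throughout, $\GD_{d,\delta}$ is the function of \cite[Definition~4.1]{LY}. In \cite[Proposition~4.5]{LY} its fiber term is identified with a maximum. That identity can fail when $l>0$, and we replace it by a max-min formula in Section~\ref{sec:maxmin}. The inner minimum involves the symmetries of the matrix of larger rank. We use them to realize a game on Gram factors (cf.\ Section~\ref{sec:game}), and we show that this game simulates quantified polynomial systems (cf.\ Sections~\ref{sec:subspace} and \ref{sec:systems}). Expressing equations through lengths of vectors is familiar from the complexity of linkages \cite{Sch}. The main difficulty here is that the maximizing player chooses the lengths. It is resolved in Section~\ref{sec:subspace}.

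\section{Preliminaries and notations}
Let $\kk$ be $\mathbb{R}$ or $\mathbb{C}$, and let $U(m)$ be the orthogonal or unitary group accordingly. A matrix is \emph{rational} if its entries have rational real and imaginary parts. We write $\|\cdot\|$ for the Frobenius norm and $\lambda_1\ge\lambda_2\ge\cdots$ for eigenvalues.

\subsection{Geometric distance}
Fix a rational $\rho\in(1,2]$. Let $A,B$ be PSD matrices of the same size, with ranks $r\le s$, ranges $\mathbb{A},\mathbb{B}$, and nonzero eigenvalues in $[1,\rho]$. All pairs in this paper are of this kind. Orthonormal bases $\mathbf{u}$ of $\mathbb{A}$ and $\mathbf{v}$ of $\mathbb{B}$, written as matrices, are \emph{principal vectors} if $\mathbf{u}^*\mathbf{v}$ is diagonal with nonincreasing nonnegative diagonal entries. These entries are the cosines of the \emph{principal angles}. Let
\[
\mathcal{Z}=\{(\mathbf{u}^*A\mathbf{u},\,\mathbf{v}^*B\mathbf{v}):(\mathbf{u},\mathbf{v})\text{ are principal vectors}\}.
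\]
Following \cite[Definition~4.1]{LY}, we set $\GD_{d,\delta}(A,B)=(d(\mathbb{A},\mathbb{B})^2+h(A,B)^2)^{1/2}$, where
\begin{equation}\label{eq:h}
h(A,B)=\max\Big\{\sup_{C}\ \inf_{D:\,(C,D)\in\mathcal{Z}}\delta(C,D),\quad \sup_{D}\ \inf_{C:\,(C,D)\in\mathcal{Z}}\delta(C,D)\Big\}.
\end{equation}
The suprema run over the two projections of $\mathcal{Z}$.

We fix a divergence of the form
\begin{equation}\label{eq:delta}
\delta(C,D)=\Big(\sum_{j=1}^r g\big(\max\{1,\lambda_j(C^{-1}D_{11})\}\big)\Big)^{a},\qquad a\in\{\tfrac12,1\},
\end{equation}
where $D_{11}$ is the leading $r\times r$ block of $D$. We assume that $g:[1,\rho]\to\mathbb{R}$ is strictly increasing and Lipschitz, that $g(1)=0$, and that $g$ can be evaluated to any number of bits in polynomial time. In particular, $\delta(C,D)=0$ if and only if $D_{11}\preceq C$.

For $\rho$ close enough to $1$, these assumptions hold for all divergences of \cite[Theorem~6.5]{LY}. They include the geodesic distance, where $g(t)=\log^2t$ and $a=\frac12$, and the Kullback--Leibler, R\'enyi and Bhattacharyya divergences. In each case $g(t)/(t-1)^2$ has a positive limit as $t\to1$.

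We let $d$ be the Asimov, Binet--Cauchy, chordal, Fubini--Study, Procrustes, projection, spectral or geodesic distance \cite{YL}. Let $\mathcal{H}_\rho$ be the set of rational pairs $(A,B)$ with principal angles $0,\dots,0,\pi/2$. On $\mathcal{H}_\rho$ the distance $d(\mathbb{A},\mathbb{B})$ is a constant $d_0\in\{1,\sqrt2,\pi/2\}$.

\subsection{Complexity classes}
Inputs are encoded in binary, and reductions are polynomial-time many-one reductions. The class $\Pi_2^p$ consists of the problems that reduce to deciding Boolean $\forall\exists$ sentences. The class $\AER$ is defined in the same way from $\forall\exists$ sentences over the ordered field $\mathbb{R}$. Gap problems are understood as promise problems. We use two known theorems.

\begin{theorem}[Schaefer--\v{S}tefankovi\v{c} {\cite[Corollary~1.3]{SS}}]\label{thm:SS}
It is $\AER$-complete to decide sentences $\forall x\in[-1,1]^n\ \exists y\in[-1,1]^{n'}\ \varphi(x,y)$, where $\varphi$ is built by $\wedge$ and $\vee$ from non-strict inequalities between arithmetic expressions in $x,y,0,1$.
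\end{theorem}

\begin{theorem}[Haviv--Regev--Ta-Shma \cite{HRT}]\label{thm:HRT}
There are constants $K$ and $\varepsilon_0>0$ with the following property. For a 3-CNF formula with universal and existential variables, each occurring at most $K$ times, it is $\Pi_2^p$-hard to distinguish two cases:
\begin{enumerate}[(i)]
\item every assignment of the universal variables extends to a satisfying assignment;
\item for some assignment of the universal variables, every extension violates at least an $\varepsilon_0$ fraction of the clauses.
\end{enumerate}
\end{theorem}

\section{The fiber term on non-generic strata}\label{sec:maxmin}
Suppose that exactly $l$ principal angles equal $\pi/2$, and put $k=r-l$ and $q=s-k$. Fix principal vectors $(\mathbf{u},\mathbf{v})$ and write $C=\mathbf{u}^*A\mathbf{u}$ and $D=\mathbf{v}^*B\mathbf{v}$. Let $\mathcal{P}\subseteq U(k)$ be the centralizer of the diagonal matrix of nonzero cosines. By the uniqueness properties of the singular value decomposition (cf.\ \cite[Lemma~4.4]{LY}), the principal vectors are exactly the pairs
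\begin{equation}\label{eq:bases}
\big(\mathbf{u}(P\oplus S),\ \mathbf{v}(P\oplus T)\big),\qquad P\in\mathcal{P},\ S\in U(l),\ T\in U(q).
\end{equation}
For $X\in\kk^{q\times l}$ with $X^*X=I_l$, define
\[
D_X=(I_k\oplus X)^*D(I_k\oplus X),\qquad f(X)=\delta(C,D_X).
\]
We also need the compact group
\[
\Gamma=\{R\in U(q): P\oplus R\text{ commutes with }D\text{ for some }P\in\mathcal{P}\}.
\]

\begin{proposition}[max-min formula]\label{prop:maxmin}
We have
\begin{equation}\label{eq:maxmin}
h(A,B)=\max_{X^*X=I_l}\ \min_{R\in\Gamma,\ S\in U(l)}f(RXS).
\end{equation}
In particular, $h(A,B)=\delta(C,D)$ if $l=0$, and $h(A,B)=\min f$ if $r=s$.
\end{proposition}
\begin{proof}
Let $J$ consist of the first $l$ columns of $I_q$. Conjugation by $P\oplus S$ shows that $\delta$ takes the value $f(TJS^*)$ at the element of $\mathcal{Z}$ given by \eqref{eq:bases}. The first component of this element does not involve $T$. Hence every infimum in the first term of \eqref{eq:h} equals $\min f$, and the second term is at least as large.

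The choices $(P,T)$ and $(P_0,T_0)$ give the same second component if and only if $PP_0^*\oplus TT_0^*$ commutes with $D$. When that component is fixed, $T$ therefore ranges over $\Gamma T_0$, while $S$ is free. Taking $X=T_0J$ gives \eqref{eq:maxmin}. If $r=s$, then $q=l$ and $XS$ ranges over all of $U(l)$.
\end{proof}

\begin{example}
Let $A=\diag(\rho,1,0,0)$ and $B=\diag(0,0,\rho,1)$. Then $\mathcal{Z}=\mathcal{O}\times\mathcal{O}$, where $\mathcal{O}$ is the $U(2)$-orbit of $\diag(\rho,1)$. Thus $h(A,B)=0$, whereas $\max f\ge g(\rho)^a>0$. So the identity $h=\max f$ of \cite[Proposition~4.5]{LY} does not hold in general. Formula \eqref{eq:maxmin} agrees with the minima taken in \cite[Example~4.3 and Section~5]{LY}, and it leaves the generic case unchanged.
\end{example}

\begin{proposition}[error of the generic formula]\label{prop:error}
For any choice of principal vectors,
\[
|h(A,B)-\delta(C,D)|\le(l\,g(\rho))^a .
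\]
\end{proposition}
\begin{proof}
The leading $k\times k$ blocks $C'$ of $C$ and $D'$ of $D_X$ do not depend on $X$. By the Courant--Fischer theorem,
\[
\lambda_j(C^{-1}D_X)\ge\lambda_j(C'^{-1}D')\ge\lambda_{j+l}(C^{-1}D_X),\qquad 1\le j\le k.
\]
Put $c=\sum_{j\le k}g(\max\{1,\lambda_j(C'^{-1}D')\})$. Then all values of $f$ lie in $[c^a,(c+l\,g(\rho))^a]$, an interval of length at most $(l\,g(\rho))^a$. Both $h(A,B)$ and $\delta(C,D)$ are values of $f$.
\end{proof}

\section{A game on Gram factors}\label{sec:game}
For a Hermitian form $H$ on $\kk^{\mu\times\nu}$, define
\[
\omega(H)=\max_{\|V\|=1}\ \min_{R\in U(\nu)}H(VR).
\]
The orbit $VU(\nu)$ consists of all $V'$ with $V'V'^*=VV^*$. Thus the maximizer chooses a Gram matrix and the minimizer chooses a factorization of it. We show that every such game is realized at one right angle.

\begin{proposition}\label{prop:game}
Let $H$ be rational with $|H(V)|\le\|V\|^2$ for all $V$. One can compute in polynomial time a pair $(A,B)\in\mathcal{H}_\rho$ such that $h(A,B)=0$ if $\omega(H)\le0$, and
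\[
h(A,B)\ge g\Big(1+\frac{(\rho-1)\,\omega(H)}{136}\Big)^a\qquad\text{if }\omega(H)>0.
\]
\end{proposition}
\begin{proof}
Put $q=\mu\nu$. We identify $\kk^{\mu\times\nu}$ with $\kk^q$ and $H$ with its matrix. Let $F_1$ be left multiplication by $\diag(1,\dots,\mu)/\mu$, and let $F_2$ be left multiplication by the matrix with all entries $1/\mu$. Then $0\preceq F_1,F_2\preceq I$. These two operators generate the algebra of all left multiplications, so their joint commutant consists of the right multiplications. Put $F_3=3I-F_2+H$, so that $I\preceq F_3\preceq4I$. With $\epsilon=(\rho-1)/4$, define
\[
C=(1+\epsilon)I_{q+1}+\epsilon\begin{bmatrix}F_1+F_3^{-1}&0\\0&3\end{bmatrix},\qquad
D=(1+\epsilon)I_{2q}+\epsilon\begin{bmatrix}F_1&I\\I&F_2\end{bmatrix}.
\]
Both matrices have their eigenvalues in $[1,\rho]$. On $\kk^q\oplus\kk^q\oplus\kk$, let $A$ act as $C$ on the first and third summands, and let $B$ act as $D$ on the first two. Each is zero on the remaining summand. Then $(A,B)\in\mathcal{H}_\rho$, with $k=q$, $l=1$ and $\mathcal{P}=U(q)$.

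The matrix $P\oplus R$ commutes with $D$ if and only if $P=R$ and $R$ commutes with $F_1$ and $F_2$. Hence $\Gamma$ is the group of right multiplications by $U(\nu)$. It contains the unit scalars, so \eqref{eq:maxmin} becomes
\[
h(A,B)=\max_{\|V\|=1}\ \min_{R\in U(\nu)}f(VR).
\]
For a unit vector $v\in\kk^q$ we have
\[
C-D_v=\epsilon\begin{bmatrix}F_3^{-1}&-v\\-v^*&3-v^*F_2v\end{bmatrix}.
\]
The Schur complement of $F_3^{-1}$ in the bracketed matrix is $3-v^*(F_2+F_3)v=-H(v)$. If $H(v)\le0$, then $D_v\preceq C$ and $f(v)=0$. If $H(v)>0$, take $z=(F_3v,1)$. Then $z^*(D_v-C)z=\epsilon H(v)$ and $z^*Cz\le17\rho\le34$. It follows that $\lambda_1(C^{-1}D_v)\ge1+\epsilon H(v)/34$, and so $f(v)\ge g(1+\epsilon H(v)/34)^a$. Both assertions follow.
\end{proof}

\section{Hermitian forms from linear subspaces}\label{sec:subspace}
In this section, we compress linear constraints and length constraints into a single Hermitian form. Let $N$ be even and let $m,n\le N/12$. We consider a linear space $\mathcal{S}$ of pairs $(W,Z)\in\kk^{N\times m}\times\kk^{n\times n'}$. The columns of $W$ are denoted by $w_j$ and the rows of $Z$ by $z_i$.

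\begin{definition}
The space $\mathcal{S}$ is \emph{flexible} if, for every $G$ with $0\preceq G\preceq2I_n$, there is a finitely supported random pair $(W,Z)\in\mathcal{S}$ such that
\[
W^*W=I_m,\qquad ZZ^*=G,\qquad \mathbb{E}\,WW^*\preceq\tfrac1{12}I_N .
\]
The \emph{defect} of $\mathcal{S}$ is $\df(\mathcal{S})=\sup_{p\in[0,1]^n}\min_{(W,Z)\in\mathcal{S}}\df_p(W,Z)$, where
\[
\df_p(W,Z)=\sum_{j=1}^m(\|w_j\|-1)^2+\sum_{i=1}^n(\|z_i\|-\sqrt{p_i})^2 .
\]
\end{definition}

The minimum exists because $\df_p$ is continuous and coercive. The bound on $\mathbb{E}\,WW^*$ says that $W$ can largely avoid any given direction. By the next lemma, this leaves the minimizer enough room to profit from a Gram matrix that is not scalar. For a Hermitian matrix $E$, we write $E=E_+-E_-$ for its decomposition into positive and negative parts.

\begin{lemma}\label{lem:room}
Let $E$ and $\Omega\succeq0$ be Hermitian $N\times N$ matrices with $\tr E_+=\tr E_-=\tau$. Let $\Pi$ be a finitely supported random orthogonal projection of rank $m$ with $\mathbb{E}\,\Pi\preceq I/12$, and let $t\in[5N/12,N/2]$ be an integer. For some value of $\Pi$ there is $X\in\kk^{N\times t}$ such that
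\[
X^*X=I_t,\qquad \Pi X=0,\qquad \tr\big(X^*(E+\Omega)X\big)\ge(\tau+\tr\Omega)/8 .
\]
\end{lemma}
\begin{proof}
Put $F=I-\Pi$, and let $Q$ be the orthogonal projection onto the range of $E_+$. Define $\Xi=\theta F+\frac14FQF$, where $\theta$ is chosen so that $\tr\Xi=t$. Since $11N/12\le\tr F\le N$ and $0\le\tr(FQF)\le N$, we have $\frac16\le\theta\le\frac34$. Hence $\frac16F\preceq\Xi\preceq F$. From $\tr E=0$, $E_+Q=E_+$ and $E_-Q=0$ we get
\begin{align*}
\tr(EF)&=-\tr(E\Pi)\ge-\tr(E_+\Pi),\\
\tr(E_+FQF)&=\tau-2\tr(E_+\Pi)+\tr(E_+\Pi Q\Pi)\ge\tau-2\tr(E_+\Pi),\\
\tr(E_-FQF)&=\tr(E_-\Pi Q\Pi)\le\tr(E_-\Pi).
\end{align*}
Therefore
\[
\tr\big((E+\Omega)\Xi\big)\ge\tfrac14\tau-\tfrac54\tr(E_+\Pi)-\tfrac14\tr(E_-\Pi)+\tfrac16\tr(\Omega F).
\]
The expectation of the right side is at least $\frac18\tau+\frac{11}{72}\tr\Omega$. Fix a value of $\Pi$ for which the right side is at least this large. The set $\{\Xi':0\preceq\Xi'\preceq F,\ \tr\Xi'=t\}$ is the convex hull of the rank $t$ orthogonal projections that it contains. One of them, written as $XX^*$, thus has the required property.
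\end{proof}

\begin{proposition}\label{prop:form}
From a rational spanning set of $\mathcal{S}$ one can compute in polynomial time a rational Hermitian form $H$ with $|H(V)|\le\|V\|^2$ such that:
\begin{enumerate}[(a)]
\item $\omega(H)\ge\df(\mathcal{S})/(52N)$;
\item if $\mathcal{S}$ is flexible, then $\omega(H)\le0$.
\end{enumerate}
\end{proposition}
\begin{proof}
We partition $V$ into row blocks of sizes $N,n$ and column blocks of sizes $m,n',N/2,N$:
\[
V=\begin{bmatrix}V_1\\V_2\end{bmatrix}=\begin{bmatrix}W&*&T_1&*\\ *&Z&T_2&*\end{bmatrix},\qquad T=\begin{bmatrix}T_1\\T_2\end{bmatrix},\qquad \gamma=\frac{\|V_1\|^2}{N}.
\]
Define $H$ by
\begin{equation}\label{eq:H}
24H(V)=\dist\big((W,Z),\mathcal{S}\big)^2+\big(m\gamma-\|W\|^2\big)+\big(\|V_2\|^2-\|Z\|^2\big)+24\big(\tfrac N2\gamma-\|T\|^2\big).
\end{equation}
The orthogonal projection onto $\mathcal{S}$ is rational and computable in polynomial time, and hence so is $H$. The positive terms of \eqref{eq:H} sum to at most $14\|V\|^2$, and the negative terms to at least $-24\|V\|^2$. Thus $|H(V)|\le\|V\|^2$.

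We first prove (a). Let $p\in[0,1]^n$, and let $V$ be any matrix with $VV^*=I_N\oplus\diag(p)$. Such matrices exist and form one orbit. We have $\gamma=1$ and $\|z_i\|^2\le p_i$, and every column of $V$ has norm at most $1$. So the last term of \eqref{eq:H} is nonnegative, and the two middle terms sum to
\[
\sum_j(1-\|w_j\|^2)+\sum_i(p_i-\|z_i\|^2)\ge\df_p(W,Z).
\]
Since $\sqrt{\df_p}$ is $1$-Lipschitz,
\[
24H(V)\ge\dist\big((W,Z),\mathcal{S}\big)^2+\df_p(W,Z)\ge\tfrac12\min_{\mathcal{S}}\df_p .
\]
Now (a) follows from $\|V\|^2\le N+n\le13N/12$.

To prove (b), we must find in the orbit of each $V$ a matrix $V'$ with $H(V')\le0$. The function $\min_RH(VR)$ is continuous and homogeneous, so we may assume that $VV^*\succ0$ and $\gamma=1$. Block Cholesky factorization gives
\[
VV^*=\Lambda\Lambda^*+(0\oplus G),\qquad \Lambda=\begin{bmatrix}\Lambda_1\\\Lambda_2\end{bmatrix}\in\kk^{(N+n)\times N},\qquad \Lambda_1=(V_1V_1^*)^{1/2},\qquad G\succ0 .
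\]
Put $E=\Lambda_1^2-I$, $\tau=\tr E_+$ and $\Omega=\Lambda_2^*\Lambda_2$. Then $\tr E=0$ and $\Lambda^*\Lambda=I+E+\Omega$. Let $j\le n$ be the number of eigenvalues of $G$ that exceed $2$. Separating them, we write $G=G_0+YY^*$, where $0\preceq G_0\preceq2I$, $Y\in\kk^{n\times j}$ and $\|Y\|^2\ge2j$.

Take the random pair $(W_0,Z_0)\in\mathcal{S}$ that flexibility provides for $G_0$. Lemma~\ref{lem:room}, with $\Pi=W_0W_0^*$ and $t=N/2-j$, selects a value of this pair and a matrix $X$. Set
\[
V'=\bigg[\ \Lambda W_0\ \bigg|\ \begin{matrix}0\\Z_0\end{matrix}\ \bigg|\ \Lambda X\quad\begin{matrix}0\\Y\end{matrix}\ \bigg|\ \Lambda(I-W_0W_0^*-XX^*)\ \bigg].
\]
Then $V'V'^*=VV^*$. For the blocks of $V'$ we have $W=\Lambda_1W_0$ and $Z=Z_0$. Using $(\sqrt x-1)^2\le|x-1|$ in the first line, we obtain
\begin{align*}
\dist\big((W,Z),\mathcal{S}\big)^2&\le\|(\Lambda_1-I)W_0\|^2\le\|\Lambda_1-I\|^2\le2\tau,\\
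m-\|W\|^2&=-\tr(W_0^*EW_0)\le\tau,\\
\|V_2'\|^2-\|Z\|^2&=\tr\Omega+\|Y\|^2,\\
\|T\|^2-\tfrac N2&=\tr\big(X^*(E+\Omega)X\big)+\|Y\|^2-j\ge\tfrac18(\tau+\tr\Omega)+\tfrac12\|Y\|^2 .
\end{align*}
Substitution into \eqref{eq:H} gives $H(V')\le0$.
\end{proof}

\section{Linear subspaces from quadratic systems}\label{sec:systems}
A \emph{system} is a finite set of equations $\sum_j(\alpha_ju_j+\alpha_j'u_j^2)=c$ with rational coefficients in real unknowns $u_j$. The first $n$ unknowns are its \emph{inputs}. The system is \emph{total} if every choice of inputs in $[0,2]^n$ extends to a solution with all unknowns in $[-2,2]$. We associate with a system two spaces, $\mathcal{S}_{\mathrm{ex}}$ for the exact problem and $\mathcal{S}_{\mathrm{gap}}$ for the gap problem.

\subsection{Atoms and tests}
Both spaces are parametrized linearly by free row vectors in $\kk^{12}$, which we call \emph{atoms}. The $i$-th row of $Z\in\kk^{n\times12n}$ is a list of atoms $z_i=(z_{i1},\dots,z_{in})$. The rows of $W$ are grouped into \emph{slots} of twelve rows each. A column of $W$ is a list of rational linear combinations of atoms, each placed in one slot, with zeros in the remaining slots. A column is \emph{private} if no other column uses its slots.

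Every rational linear equation in the real and imaginary parts of inner products of atoms can be written as
\begin{equation}\label{eq:test}
\tr(y^*Qy)=c,
\end{equation}
where the rows of $y$ are the atoms involved, $Q$ is rational and Hermitian, and $c\in\mathbb{Q}$. To \emph{test} \eqref{eq:test}, take two new atoms $o,\sigma$. Let $\hat y$ be $y$ with the row $o$ appended, and put $\hat Q=Q\oplus(-c)$. Add to $W$ the three private columns
\[
o,\qquad\big(\beta(I+\hat Q)\hat y,\ \sigma\big),\qquad\big(\beta(I-\hat Q)\hat y,\ \sigma\big).
\]
Here $\beta>0$ is a rational number, computed from the entries of $\hat Q$, such that $\|\beta(I+\hat Q)\hat y\|\le1$ whenever all rows of $\hat y$ have norm at most $2$. The squared norms of the last two columns differ by $4\beta^2(\tr(y^*Qy)-c\|o\|^2)$, and their first parts sum to $2\beta\hat y$. This gives two properties.
\begin{itemize}
\item[(T1)] If \eqref{eq:test} holds and the rows of $y$ have norm at most $2$, then $o$ and $\sigma$ can be chosen to make the three columns unit vectors.
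\item[(T2)] If the three norms are within $\eta\in[0,1]$ of $1$, then $\|y\|=O(1)$ and \eqref{eq:test} holds up to $O(\eta)$. The constants depend only on $Q$ and $c$.
\end{itemize}

\subsection{The construction of the subspaces}
For each unknown $u_j$, take two $12\times12$ matrices $O_j,Y_j$ whose rows are new atoms, and put
\[
\hat u_j=\operatorname{Re}(Y_jO_j^*)_{11},\qquad \hat s_j=(Y_jY_j^*)_{11}.
\]
We test the real and imaginary parts of all entries of the equations
\begin{equation}\label{eq:unknown}
O_jO_j^*=I,\qquad Y_jO_j^*=\hat u_jI .
\end{equation}
Suppose that all columns of these tests have norms within $\eta$ of $1$. As $O_j$ is square, (T2) gives $O_j^*O_j=I+O(\eta)$. Hence $Y_j=\hat u_jO_j+O(\eta)$, and
\begin{equation}\label{eq:square}
\hat s_j=\hat u_j^2+O(\eta)
\end{equation}
with an absolute constant. We also test every equation of the system, with $u_j$ and $u_j^2$ replaced by $\hat u_j$ and $\hat s_j$. The two spaces differ in how the inputs are read from $Z$.
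\begin{itemize}
\item For $\mathcal{S}_{\mathrm{ex}}$, we test $\hat u_i=\|z_i\|^2$ for $1\le i\le n$.
\item For $\mathcal{S}_{\mathrm{gap}}$, we test $\hat u_i=\|z_{ii}\|^2$ for $1\le i\le n$. We also add $n$ columns that share $2n$ new slots. The $i$-th of them is
\begin{equation}\label{eq:shared}
(-z_{i1},\dots,\ o_i-z_{ii},\ \dots,-z_{in},\ \zeta_{i1},\dots,\zeta_{in}),
\end{equation}
where $o_i$ is the first row of $O_i$ and the $\zeta_{ij}$ are new atoms.
\end{itemize}
Each space is the set of pairs $(W,Z)$ obtained as the atoms vary. A rational spanning set is computable in polynomial time. The number of slots is $N/12$, and it is at least $m$ and at least $n$, as Section~\ref{sec:subspace} requires.

\begin{lemma}\label{lem:total}
If the system is total, then $\mathcal{S}_{\mathrm{ex}}$ and $\mathcal{S}_{\mathrm{gap}}$ are flexible.
\end{lemma}
\begin{proof}
Let $0\preceq G\preceq2I$. Set $z_{ij}=(G^{1/2})_{ij}e_1$, where $e_1=(1,0,\dots,0)\in\kk^{12}$. Then $ZZ^*=G$, and the numbers $\|z_i\|^2$ and $\|z_{ii}\|^2$ lie in $[0,2]$. Extend the appropriate ones to a solution $u$ with entries in $[-2,2]$, and set $O_j=I$ and $Y_j=u_jI$. All tested equations hold, so by (T1) all private columns can be made unit vectors. The first halves of the columns \eqref{eq:shared} are multiples of $e_1$ in each slot, with coefficient matrix $(I-G^{1/2})^{\mathsf T}$. This matrix is a contraction. We can therefore choose multiples $\zeta_{ij}$ of $e_1$ that make these columns orthonormal. Thus $W^*W=I$.

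Let $W^{(t)}$ consist of the $t$-th row of every slot, and put $\Theta=\sum_{t=1}^{12}W^{(t)}W^{(t)*}$. This matrix is block diagonal. Each private column contributes a PSD block of trace $1$, and the shared columns contribute an orthogonal projection. Hence $\Theta\preceq I$. Now apply one uniformly random signed permutation of the twelve coordinates to all atoms. The pair stays in the space, and $W^*W$ and $ZZ^*$ are unchanged. Moreover, $\mathbb{E}\,WW^*=\frac1{12}\Theta\otimes I_{12}\preceq\frac1{12}I$.
\end{proof}

\section{Complexity of \texorpdfstring{$\GD_{d,\delta}$}{GD}}\label{sec:complexity}
\subsection{Upper bounds}
The upper bounds hold on every stratum.

\begin{lemma}\label{lem:upper}
For rational pairs $(A,B)$ with nonzero eigenvalues in $[1,\rho]$, deciding whether $h(A,B)=0$ is in $\AER$. Given also rationals $t_1<t_2$, distinguishing $h(A,B)\le t_1$ from $h(A,B)\ge t_2$ is in $\Pi_2^p$, and likewise for $\GD_{d,\delta}$.
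\end{lemma}
\begin{proof}
By \eqref{eq:maxmin}, $h(A,B)=0$ says the following. For all principal vectors and all isometries $X$, there are $P\in\mathcal{P}$, unitary $R,S$ and a matrix $L$ such that $P\oplus R$ commutes with $D$ and $C-D_{RXS}=LL^*$. This is a $\forall\exists$ sentence of polynomial length.

For the gap problem, we rewrite \eqref{eq:maxmin} without bases. Let $\Pi_A,\Pi_B$ be the orthogonal projections onto $\mathbb{A},\mathbb{B}$. Then $X$ is an isometry from $\mathbb{A}\cap\mathbb{B}^\perp$ to $\mathbb{B}\cap\mathbb{A}^\perp$, and $S$ is a unitary operator on $\mathbb{A}\cap\mathbb{B}^\perp$. Also, $P\oplus R$ is a unitary operator on $\mathbb{B}$ commuting with $B$ and $\Pi_B\Pi_A\Pi_B$. After extension by zero, each of the three ranges over a set $\{Y\in\mathcal{L}:Y^*Y=\Pi\}$. Here $\Pi$ is a rational projection, and $\mathcal{L}$ is the space of all operators with the stated domain, target and commutation relations. Linear algebra gives a rational basis of $\mathcal{L}$ in polynomial time.

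If $Y\in\mathcal{L}$ and $\|Y^*Y-\Pi\|\le\frac12$, then the polar factor of $Y$ belongs to this set. Conversely, rounding a point of the set and projecting onto $\mathcal{L}$ gives a nearby rational $Y$. So polar factors of rational $Y\in\mathcal{L}$ of polynomial length form an exponentially fine net.

The eigenvalues entering $f(X)$ are those of $(A|_{\mathbb{A}})^{-1}(J_0+X)^*B(J_0+X)$ on $\mathbb{A}$, where $J_0$ is the partial isometry in the polar decomposition of $\Pi_B\Pi_A$. Nonzero singular values of a rational matrix are at least $2^{-\mathrm{poly}}$. Hence all these polar factors, and then $f$, can be computed to polynomially many bits in polynomial time. The same is true of $d$. Finally, $f$ is H\"older continuous with exponent $a$ and a polynomially bounded constant. It thus suffices to quantify universally over the net for $X$ and existentially over the other two nets, and to compare the computed value with $(t_1+t_2)/2$.
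\end{proof}

\subsection{Exact evaluation}
\begin{theorem}[exact evaluation]\label{thm:exact}
Deciding whether $h(A,B)=0$, or equivalently $\GD_{d,\delta}(A,B)=d_0$, for $(A,B)\in\mathcal{H}_\rho$ is $\AER$-complete.
\end{theorem}
\begin{proof}
Membership is Lemma~\ref{lem:upper}. For hardness, take a sentence as in Theorem~\ref{thm:SS}. Its formula $\varphi$ is equivalent to $\Phi(x,y)\ge0$, where $\Phi$ is an expression in $+,-,\times,\min,\max$ of comparable length.

We build a system with inputs $u_1,\dots,u_n$, with unknowns $x_i,y_j$, and with one unknown for each subexpression of $\Phi$. Below, $\xi$ denotes a new auxiliary unknown at each use. We impose
\[
x_i=2u_i(2-u_i)-1,\qquad y_j^2+\xi^2=1,\qquad \Phi=\xi^2 .
\]
Sums and differences give linear equations. Products are expressed by $4vw=(v+w)^2-(v-w)^2$, with new unknowns for $v\pm w$. Minima and maxima are $(v+w\pm|v-w|)/2$, and $t=|w|$ is expressed by $t^2=w^2$ and $t=\xi^2$. For inputs in $[0,2]^n$, all unknowns in a solution are at most exponential in the length of $\Phi$. After rescaling the unknowns other than the inputs by a power of two, they lie in $[-2,2]$.

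The map $u\mapsto2u(2-u)-1$ sends both $[0,2]$ and $[0,1]$ onto $[-1,1]$. If the sentence is true, the system is therefore total, and $\mathcal{S}_{\mathrm{ex}}$ is flexible by Lemma~\ref{lem:total}. If it is false, some input $p\in[0,1]^n$ extends to no real solution. A pair in $\mathcal{S}_{\mathrm{ex}}$ with $\df_p=0$ would give such a solution $\hat u$, by (T2) and \eqref{eq:square} with $\eta=0$. Hence $\df(\mathcal{S}_{\mathrm{ex}})>0$.

Propositions~\ref{prop:form} and \ref{prop:game} now produce $(A,B)\in\mathcal{H}_\rho$ with $h(A,B)=0$ if and only if the sentence is true.
\end{proof}

\subsection{Approximate evaluation}
\begin{theorem}[approximate evaluation]\label{thm:gap}
There is an absolute constant $\kappa\in(0,1)$ such that, for $(A,B)\in\mathcal{H}_\rho$, it is $\Pi_2^p$-complete to distinguish
\[
h(A,B)=0\qquad\text{from}\qquad h(A,B)\ge h_0:=g\big(1+\kappa(\rho-1)\big)^a .
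\]
Equivalently, it is $\Pi_2^p$-complete to distinguish $\GD_{d,\delta}(A,B)=d_0$ from $\GD_{d,\delta}(A,B)\ge(1+\varepsilon)d_0$, where $\varepsilon=(1+h_0^2/d_0^2)^{1/2}-1>0$.
\end{theorem}
\begin{proof}
Membership is Lemma~\ref{lem:upper}. For hardness, take a formula with $M$ clauses as in Theorem~\ref{thm:HRT}, and discard unused variables. Denote its variables by $b_j$, the first $n$ being universal. Consider the system with inputs $u_1,\dots,u_n$ and equations
\begin{align}
&b_j^2=b_j&&\text{for each variable},\label{eq:bool}\\
&u_i-b_i/8=\xi_i^2,\qquad 1/8+2b_i-u_i=\xi_i'^2&&\text{for each universal variable},\label{eq:round}\\
&\textstyle\sum_{\ell\in c}\ell-1=\xi_c''^2&&\text{for each clause }c.\label{eq:clause}
\end{align}
Here a literal $\ell$ stands for $b_j$ or $1-b_j$. We use the space $\mathcal{S}_{\mathrm{gap}}$. It has $O(M)$ tests, all drawn from a fixed finite list up to renaming atoms, and $2n$ shared slots. Hence $N=O(M)$, and the constants in (T2) are absolute.

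In case (i), the system is total. Indeed, given inputs in $[0,2]^n$, set $b_i=1$ if $u_i\ge1/8$ and $b_i=0$ otherwise, and extend to a satisfying assignment. The left sides of \eqref{eq:round} and \eqref{eq:clause} then lie in $[0,2]$. So $\mathcal{S}_{\mathrm{gap}}$ is flexible by Lemma~\ref{lem:total}.

In case (ii), let $p\in\{0,1\}^n$ be the assignment provided there, and take any values of the atoms. Let $\eta>0$ be a small absolute constant. Call a column $w_j$ \emph{bad} if $|\|w_j\|-1|>\eta$, and a row $z_i$ \emph{bad} if $|\|z_i\|-p_i|>\eta$. To each clause we attach:
\begin{itemize}
\item the tests of its equation \eqref{eq:clause}, and of \eqref{eq:bool} and \eqref{eq:round} for its variables;
\item the tests \eqref{eq:unknown} of all unknowns in these equations;
\item for each universal variable $b_i$ in it, the $i$-th input test, the column \eqref{eq:shared} and the row $z_i$.
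\end{itemize}
Each column or row is attached to at most $K$ clauses. Write $\hat b_j$ for the number $\hat u$ belonging to the unknown $b_j$. Extend $p$ by giving an existential variable the value $1$ if and only if $\hat b_j\ge\frac12$.

We claim that this assignment satisfies every clause with nothing bad attached. By (T2) and \eqref{eq:square}, the equations attached to such a clause hold up to $O(\eta)$. By \eqref{eq:bool}, each of its $\hat b_j$ is within $O(\eta)$ of $0$ or $1$. Let $b_i$ be one of its universal variables. If $p_i=0$, then $\|z_{ii}\|\le\eta$. Thus $\hat u_i=O(\eta)$, and the first equation of \eqref{eq:round} gives $\hat b_i\le O(\eta)$. If $p_i=1$, then the norm of \eqref{eq:shared} gives
\[
(1+\eta)^2\ge\|o_i\|^2-2\|o_i\|\,\|z_{ii}\|+\|z_i\|^2 .
\]
Since $\|o_i\|$ and $\|z_i\|$ are $1+O(\eta)$, we get $\|z_{ii}\|\ge\frac12-O(\eta)$. Thus $\hat u_i\ge\frac14-O(\eta)$, and the second equation of \eqref{eq:round} gives $\hat b_i\ge\frac1{16}-O(\eta)$. For small $\eta$, it follows that $\hat b_i=p_i+O(\eta)$ in both cases. So every $\hat b_j$ of the clause is within $O(\eta)$ of its assigned value, and \eqref{eq:clause} shows that some literal is true. This proves the claim.

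At least $\varepsilon_0M$ clauses are violated, so at least $\varepsilon_0M/K$ columns and rows are bad. Hence $\df(\mathcal{S}_{\mathrm{gap}})\ge\eta^2\varepsilon_0M/K$. As $N=O(M)$, Proposition~\ref{prop:form} yields a form with $\omega(H)\le0$ in case (i) and $\omega(H)\ge\omega_0$ in case (ii), for an absolute constant $\omega_0\in(0,1]$. Proposition~\ref{prop:game} completes the proof with $\kappa=\omega_0/136$.
\end{proof}

\subsection{Consequences for explicit formulae}
One might hope to repair the maximum in \cite[Proposition~4.5]{LY} by changing its objective or its domain. The next corollary rules this out. By passing to a net, it also covers optimization over a unitary group of polynomial size, for any efficiently computable objective with an at most exponential Lipschitz constant.

\begin{corollary}[no single optimization]\label{cor:formula}
Let $\varepsilon$ be as in Theorem~\ref{thm:gap}. Let $\Psi(A,B,y)\in\mathbb{Q}$ be computable in polynomial time, where $y$ ranges over binary strings of polynomial length. If one of the functions $\max_y\Psi$ and $\min_y\Psi$ is within $\varepsilon/3$ of $\GD_{d,\delta}$ on all of $\mathcal{H}_\rho$, then $\mathrm{NP}=\mathrm{coNP}$.
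\end{corollary}
\begin{proof}
Since $d_0\ge1$, comparing that function with a fixed rational threshold separates the two cases of Theorem~\ref{thm:gap}. This gives $\Pi_2^p\subseteq\mathrm{coNP}$ for a maximum and $\Pi_2^p\subseteq\mathrm{NP}$ for a minimum. Either inclusion implies $\mathrm{NP}=\mathrm{coNP}$.
\end{proof}

\begin{corollary}[near-optimality of the generic formula]\label{cor:optimal}
On $\mathcal{H}_\rho$, the value $\delta(C,D)$ at arbitrary principal vectors is within $g(\rho)^a$ of $h(A,B)$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm always has error at most $\frac13g(1+\kappa(\rho-1))^a$. For each divergence of \cite[Theorem~6.5]{LY}, both bounds are $\Theta((\rho-1)^{2a})$ as $\rho\to1$.
\end{corollary}
\begin{proof}
Combine Proposition~\ref{prop:error} for $l=1$, Theorem~\ref{thm:gap} and $g(t)=\Theta((t-1)^2)$.
\end{proof}

\begin{remark}
Our hard pairs have a growing rank difference and a large group $\Gamma$. For comparison, \eqref{eq:maxmin} is a single minimum when $r=s$. When $l=1$ and $\Gamma$ consists of scalars, its inner minimum runs only over a sign or a phase. We make no hardness claim in these two cases. We have also not optimized $\kappa$, and Corollary~\ref{cor:optimal} does not identify the best error for large condition numbers.
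\end{remark}

\end{document}
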